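# Distributed Estimation Via an Empty Token

Claude

*Autonomous unpublished manuscript*

**Abstract.** The roaming-token algorithm of Balthazar, Xavier and Sinopoli matches the central linear estimator asymptotically by moving a real vector and a real matrix along a Markov chain. We show that the token need not carry anything. Anonymous agents with a common clock see only when they hold the token, and release it at time $t$ with a probability within $\eta(t)$ of $1/2$. Suppose that $\eta$ decreases regularly to zero, that $t\eta(t)^2/\log t\to\infty$, and that the noise has bounded fourth moments. Then one local rule, using no shared randomness and no knowledge of the network, brings every agent within mean-square distance $O(t^{-2}\eta(t)^{-2})$ of the central estimator. This holds on i.i.d. networks that are strongly connected on average, and on deterministic networks that are strongly connected over bounded windows. For Gaussian noise we prove a matching lower bound for all rules, whenever some other agent has informative measurements. In that case, with $\eta(t)=t^{-a}/4$, locally uniform asymptotic optimality is possible exactly when $a<1/2$.

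## I. Introduction

In distributed estimation, agents repeatedly measure a common parameter and communicate over a network. They aim to do as well as a central estimator that sees every measurement. This paper asks how much the agents must hand to one another to achieve this.

Algorithms of the *consensus+innovations* type [2] attain the central error asymptotically by having all agents exchange estimates with their neighbors. Balthazar, Xavier and Sinopoli [1] showed that one roaming token suffices, even on directed, time-varying networks. For a parameter of dimension $L$, their token carries an $L$-vector and an $L\times L$ matrix. Their agents need no identifiers and no knowledge of the size or connectivity of the network.

Much smaller messages have been studied in distributed computing. Blanc, Di Luna and Viglietta [3] compute in anonymous dynamic networks where every agent broadcasts one bit per round. In the beeping model [4] any agent may emit a pulse. Censor-Hillel et al. [5] compute with contentless pulses on static networks, where the receiver knows which link delivered each pulse. In our setting there is only one pulse, it cannot be copied, and neither its origin nor its destination is observed.

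Timing is known to carry information [6], and weak signals obey square-root laws [7]. The difficulty here is that an unknown time-varying network can imitate a timing signal. This is the symmetrization obstacle for arbitrarily varying channels [8]. Known remedies supply a short secret key [9], [10] or correlated observations [11]. Our agents are given neither.

*Contributions:* We determine the order of the best accuracy of an empty token whose release probabilities stay within $\eta(t)$ of $1/2$.

- Theorem 1 gives mean-square distance $O(t^{-2}\eta(t)^{-2})$ from the central estimator, at every agent and in both network scenarios of [1]. It assumes bounded fourth moments and a regularly vanishing $\eta$ with $t\eta(t)^2/\log t\to\infty$.
- Theorem 2 gives the matching lower bound for Gaussian noise, provided another agent has informative measurements.

Since $\eta$ may vanish arbitrarily slowly, the distance can be brought within any unbounded factor of $t^{-2}$. Even a token of unlimited size cannot beat that order, because no agent knows the others' current measurements.

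The main new ingredient is a way to authenticate messages without a key. While one agent keeps the token, all others see silence. Each agent's record of silences is therefore correlated with every other agent's private coin tosses, which the network cannot predict. The other ingredients are adapted from earlier work: list decoding followed by authentication [10], reduction of shared randomness [9], [12], and protecting older data more strongly than recent data [13].

Section II gives the model and Section III the rule. Section IV proves the two bounds. Section V shows that the agents must react to the token's visits, and Section VI lists open questions.

*Notation:* We write $\|v\|_A^2=v^\top Av$, and $1_{\{E\}}$ for the indicator of $E$. Constants $c,C>0$, the $O(\cdot)$ notation and the phrase "for large $T$" may depend on the network, the measurement model, the sequence $\eta$ and a bound on $\|\theta\|$.

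## II. Model and assumptions

There are $n\ge2$ agents with a common clock. At $t=1,2,\ldots$ agent $i$ measures
$$y_i(t)=H_i\theta+w_i(t),\qquad \theta\in\mathbb R^L .$$

**Assumption 1.** The noise is independent over time and uncorrelated across agents. It has mean zero, covariances $C_i\succ0$, and uniformly bounded fourth moments. With $B_i=H_i^\top C_i^{-1}H_i$, the matrix $\Sigma_c=\sum_iB_i$ is invertible.

Put $\xi_i(t)=H_i^\top C_i^{-1}y_i(t)$ and $S(t)=\sum_i\sum_{s\le t}\xi_i(s)$. The central estimator $\hat\theta_c(t)=\Sigma_c^{-1}S(t)/t$ has covariance $\Sigma_c^{-1}/t$. We measure the estimate of agent $j$ by its *gap*
$$\Delta_j(t)=\mathbb E\,\|\hat\theta_j(t)-\hat\theta_c(t)\|_{\Sigma_c}^2 .$$
If $t\Delta_j(t)\to0$, the Cauchy–Schwarz inequality gives asymptotic optimality in the sense of [1]:
$$t\,\mathbb E\big[(\hat\theta_j(t)-\theta)(\hat\theta_j(t)-\theta)^\top\big]\to\Sigma_c^{-1}. \tag{1}$$

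*Network model:* If agent $i$ releases the token at time $t$, it is at agent $\varphi_t(i)$ at time $t+1$. We allow $\varphi_t(i)=i$, as happens when no link is available. Let $P_t(i,j)=\mathbb P[\varphi_t(i)=j]$.

**Assumption 2.** The maps $\varphi_t$ are independent of each other, of the noise, and of the agents' randomness. For some $b$ and $0<\delta\le1$, in every window of $b$ instants the pairs $(i,j)$ with $P_t(i,j)\ge\delta$ at some instant form a strongly connected graph.

In [1] the token moves according to a stochastic matrix $Q(A(t))$, where $A(t)$ is the adjacency matrix. Taking $P_t=\mathbb E[Q(A(t))]$ shows that Assumption 2 covers both the i.i.d. and the deterministic scenario of that paper.

*Empty token:* Let $p(t)$ be the holder of the token. At every instant each agent chooses a *nudge* $u_i(t)$ with
$$|u_i(t)|\le\eta(t)\le1/4,$$
where $\eta$ is non-increasing. It then tosses a coin that says *release* with probability $1/2+u_i(t)$, and *keep* otherwise. Only the holder's toss has an effect.

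An agent knows $L$, $\eta$ and its own $H_i,C_i$. It sees its measurements, its private random bits, its past tosses, and the instants at which it has held the token. A *rule* computes nudges and estimates from this information, and is the same at all agents.

With zero nudges the token follows the *base chain* $(I+P_t)/2$, a lazy version of the chain in [1]. Let $\mathcal F_t$ be generated by all measurements and everything preceding the tosses and the map of time $t$.

*A simple procedure:* If agents could hold the token at will, one of them could signal a bit by capturing it for a long time or letting it roam. Small nudges rule this out. They change the frequency of visits by $O(\eta)$, while the network can change it by a constant. The next lemma collects the facts about the motion that remain available.

**Lemma 1** (Motion of the token). *Let $m=(n-1)b$, $c_0=(\delta/4)^m$ and $\delta_1=\delta/(2bn^2)$. Under Assumption 2, the following hold for every rule.*

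*(a) $\mathbb P[p(t+s)=i\mid\mathcal F_t]\ge c_0$ for all $i,t$ and $s\ge m$.*

*(b) Let $\gamma_t\in[0,1]$ be deterministic weights on $R$ instants, none before $t_0+m$. Given $\mathcal F_{t_0}$, except with probability $me^{-2\varepsilon^2R/m^2}$,*
$$\sum_t\gamma_t1_{\{p(t)=i\}}\ge c_0\sum_t\gamma_t-\varepsilon R .$$

*(c) Let $J$ be a finite disjoint union of intervals of length at least $b$. Call $(i,j)$, $i\ne j$, a frequent link of $J$ if $P_t(i,j)$ averages at least $\delta_1$ over $J$. The frequent links form a strongly connected graph.*

*Proof.* (a) As in [1, Lemma 7], the set reachable by waiting and by using links of probability at least $\delta$ grows in every window until it contains all agents. So some route of $m$ steps ends at $i$, and each step has conditional probability at least $\delta/4$. For $s>m$, condition at time $t+s-m$.

(b) Apply (a) and the Azuma–Hoeffding inequality in each residue class modulo $m$, with deviation $\varepsilon R/m$.

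(c) The set $J$ contains at least $|J|/(2b)$ disjoint windows. Each has a link of probability at least $\delta$ leaving any given nonempty proper set of agents, and there are fewer than $n^2$ such links. ∎

By (a) and Doeblin's coupling, the laws of the base chain from two starting points differ after $s$ steps by at most $C\lambda^s$ in total variation, for some $0<\lambda<1$.

## III. Token estimator

Throughout the construction and its analysis we assume
$$\eta(t)\to0,\qquad \eta(2t)\ge\eta(t)/2,\qquad t\eta(t)^2/\log t\to\infty. \tag{2}$$

Time is divided into epochs $[T,2T)$, with $T$ a power of two. In epoch $T$, let $\beta$ be the largest power of two not exceeding $\eta(2T)$. Put $U=\beta^{-2}$ and $\Lambda=\log_2T$. Let $g$ be the largest power of two with $g\le1/\beta$ and $16^g\Lambda U\le T$, and set
$$N=8^g\Lambda,\qquad M=g^5NU .$$
By (2), $g\to\infty$, so $g$ eventually exceeds every constant of the network. In the finitely many epochs where the construction below is not defined, agents use zero nudges and output zero.

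The epoch is cut into slots of length $2g$. These are alternately *record slots* and *tracking slots*, starting with a record slot. Note that $4g$ divides $U$. Nudges are zero unless specified.

*Records:* At time $T$ agent $i$ forms a record of $O(\Lambda)$ bits. It contains a fresh uniform identifier of $23\log_2(2T)$ bits. It also contains $B_i$ and $T^{-1}\sum_{s\le T}\xi_i(s)$, with entries clipped to $[-T,T]$ and rounded to multiples of $T^{-2}$. Call the rounded mean $\tilde x_i(T)$. The record slots distribute these records.

*Certificates:* The first $N$ record slots have no nudges. For the $l$-th of them:

- $\sigma_i(l)=1$ if agent $i$ never holds the token in the second half of the slot, and $\sigma_i(l)=0$ otherwise;
- $\kappa_j(l)=1$ if all $g$ tosses of agent $j$ in that half say *keep*, and $\kappa_j(l)=0$ otherwise.

The string $\sigma_i$ is the *certificate* of agent $i$. A string $\sigma\in\{0,1\}^N$ *passes at $j$* if
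$$\sum_{l=1}^N\sigma(l)\big(\kappa_j(l)-2^{-g}\big)\ge 2^{-g}N/g .$$

*Broadcast:* The following record slots form $g$ rounds. A round has $M$ frames, and a frame has $g^2$ slots. This fits in the epoch once $g\ge64$. The instants in the second halves of these slots are called *eligible*.

A fixed code, given by Lemma 3, assigns to each word $z\in\{0,1\}^{2N}$ and each frame $f$ an eligible instant $t_f(z)$ of that frame and a sign $s_f(z)$. To send $z$, an agent uses the nudge $\beta s_f(z)$ at each $t_f(z)$. The word it sends is its certificate followed by the list of records it knows, padded or truncated to $N$ bits.

Let $a_j(t)=1_{\{p(t)\ne j,\ p(t+1)=j\}}$ indicate an arrival at $j$. At the end of a round, agent $j$ computes
$$Z_j(z)=\sum_f s_f(z)\,a_j(t_f(z)) .$$
It *accepts* $z$ if $Z_j(z)\ge\beta M/g$ and the first half of $z$ passes at $j$. It adds the records of all accepted words to its list.

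*Tracking:* From its list of the previous epoch, an agent reads $n$, its own rank among the identifiers, and a *seed*, the bitwise sum modulo two of the identifiers. If the list is malformed, it takes no part. The seed selects one of $T^{23}$ *patterns* from a fixed table, given by Lemma 6. A pattern assigns to every tracking instant a layer $k(t)\ge0$ and a sign $s(t)$.

For each $k$ with $\ell_k=2^kU\le T/2$, cut $(T,2T]$ into blocks of length $\ell_k$. At the end of a block, agent $i$ computes the sum of $\xi_i(s)-\tilde x_i(T/2)$ over the block. It clips each entry to $\pm8^k\sqrt U$ and rounds it to a multiple of $2^{-k}\sqrt U$. This takes $4k+2$ bits per entry.

The bits of all agents are exchanged, in order of rank, during the next $\ell_k$ steps, if these lie in the epoch. Each bit takes $n$ stages, so there are $q_k=n^2L(4k+2)$ stages. Each has length $R_k=U\lfloor2^k/q_k\rfloor$. If $R_k=0$, the block sums are taken to be zero.

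When the exchange of a bit starts, its owner is *active* if the bit is 1, and nobody else is. At tracking instants with $k(t)=k$, active agents use the nudge $\beta s(t)$. An inactive agent $j$ becomes active at the end of a stage if, summing over that stage,
$$\sum_{t:\,k(t)=k}s(t)a_j(t)\ge\tau_k:=\frac{\beta\pi_kR_k}{k+1},\qquad \pi_k=\frac1{(k+1)(k+2)} . \tag{3}$$
After $n$ stages, active agents read 1 and the others read 0. Decoded values are clipped to the range above.

*The estimate:* For $T\le t\le2T$, let
$$e_k=T+\max\{0,\lfloor(t-T)/\ell_k\rfloor-1\}\,\ell_k .$$
All layer-$k$ blocks up to $e_k$ have been exchanged by time $t$. The interval $(e_{k+1},e_k]$ consists of at most two of them. These intervals cover $(T,e_0]$, and $t-e_0<2U$.

Let $D_T(t)$ be the total of the decoded sums of these blocks, plus $(t-T)\sum_i\tilde x_i(T/2)$. It estimates $S(t)-S(T)$. For $t\in[T,2T)$, each agent forms from its own copies
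$$\hat S(t)=\frac T2\sum_i\tilde x_i(T/2)+D_{T/2}(T)+D_T(t). \tag{4}$$
Let $\hat\Sigma$ be the sum of the matrices in its list of the previous epoch. The agent outputs the projection of $\hat\Sigma^{-1}\hat S(t)/t$ onto the ball of radius $T$, or zero if this is undefined.

## IV. Main Results

We first show that the records are delivered, then that the tracking works. The upper and lower bounds follow.

**Lemma 2** (Certificates cannot be forged). *For large $T$, any fixed string passes at $j$ with probability at most $T^{-g}$. For $i\ne j$, the certificate $\sigma_i$ fails at $j$ with probability at most $T^{-g}$.*

*Proof.* The $\kappa_j(l)$ are independent with mean $2^{-g}$. Hoeffding's inequality bounds the first probability by $\exp(-2N4^{-g}/g^2)\le T^{-g}$.

For the second, condition on the past at the start of slot $l$. With probability at least $c_0$, agent $j$ holds the token when the second half begins. Independently, $\kappa_j(l)=1$ with probability $2^{-g}$. Together these events force $\sigma_i(l)=1$.

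On the other hand, Lemma 1(a) shows that $\sigma_i(l)=1$ has probability at most $(1-c_0)^{\lfloor(g-1)/m\rfloor}$. The $l$-th summand therefore has conditional mean at least
$$2^{-g}\big(c_0-(1-c_0)^{\lfloor(g-1)/m\rfloor}\big)\ge2\cdot2^{-g}/g .$$
It lies in an interval of length one, so Azuma–Hoeffding gives the same bound. ∎

**Lemma 3** (The code). *For large $T$ there is a code, independent of the network, with the following properties.*

*(a) Two distinct words use the same slot in at most $2M/g^2$ frames.*

*(b) For every function $\alpha$ from the eligible instants of a round to $[0,1]$, with average $\bar\alpha$, all but at most $T$ words satisfy*
$$\Big|\sum_fs_f(z)\alpha(t_f(z))\Big|\le\frac{\beta M}{g^2},\qquad \Big|\sum_f\alpha(t_f(z))-M\bar\alpha\Big|\le\frac{\beta M}{g^2}.$$

The proof is in the Appendix.

**Lemma 4** (Records are delivered). *With probability $1-O(T^{-10})$, the identifiers of epoch $T$ are distinct and every agent ends the epoch with exactly the $n$ true records. This holds whatever nudges of size at most $\beta$ are used in the tracking slots.*

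*Proof.* Fix a round. Let $\alpha_{j,x}(t)$ be the probability that $a_j(t)=1$ for the base chain started at $x$ at time $T$. Call a word *exceptional* if it violates Lemma 3(b) for some $\alpha_{j,x}$ or for some function $t\mapsto P_t(i,j)$. The exceptional words form a deterministic set of size at most $2n^2T$.

By Lemma 2, except with probability $O(T^{1-g})$, no exceptional word has a first half that passes anywhere, and every true certificate passes at every other agent. On this event no exceptional word is accepted or sent.

Now fix $j$ and a non-exceptional word $z$, and write $t_f=t_f(z)$. Let $c(t)=s_f(z)$ if $t=t_f$ for some $f$, and $c(t)=0$ otherwise. With $\mathbb E^0$ denoting the base chain, define
$$V_s(x)=\mathbb E^0\Big[\sum_{t\ge s}c(t)a_j(t)\,\Big|\,p(s)=x\Big],\qquad h_s=\sum_{t\ge s}|c(t)|\lambda^{t-s}.$$
Then $|V_s(x)-V_s(y)|\le Ch_s$ and $\sum_sh_s^2\le CM$. Since $z$ is not exceptional, $|V_T(x)|\le\beta M/g^2$ for every $x$.

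Telescoping gives $Z_j(z)=V_T(p(T))+\sum_{s=T}^{2T-1}d_s$, where
$$d_s=c(s)a_j(s)+V_{s+1}(p(s+1))-V_s(p(s)).$$
Under the base chain $d_s$ has conditional mean zero, and hence $|d_s|\le Ch_s$. If the holder uses the nudge $u_s$, its transition probabilities change by $u_s(P_s-I)$. Therefore
$$\mathbb E[d_s\mid\mathcal F_s]=u_s\,c(s)\,P_s(p(s),j)\,1_{\{p(s)\ne j\}}+O(|u_s|h_{s+1}). \tag{5}$$
By Azuma–Hoeffding, the sum of the $d_s$ is within $\beta M/g^2$ of the sum of their conditional means, except with probability $2e^{-c\beta^2M/g^4}=2e^{-cgN}$.

Call a frame *clean* if no agent sending a word other than $z$ uses the slot of $z$ in it. By Lemma 3(a), at most $2nM/g^2$ frames are not clean. In a clean frame there are no nudges in the $g$ instants before $t_f$. Hence
$$\sum_s|u_s|h_{s+1}=\sum_f\sum_{T\le s<t_f}|u_s|\lambda^{t_f-s-1}=O\big(\beta M\lambda^g+\beta M/g^2\big).$$
At the instant $t_f$ of a clean frame, $u_{t_f}c(t_f)$ equals $\beta$ if the holder is sending $z$, and zero otherwise. Summing (5) gives
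$$Z_j(z)=\beta\sum_{\substack{i\ne j\\ i\text{ sends }z}}\ \sum_f1_{\{p(t_f)=i\}}P_{t_f}(i,j)+O(\beta M/g^2). \tag{6}$$

Suppose $(i,j)$ is a frequent link of the eligible instants. Lemma 3(b) and Lemma 1(b) with $\varepsilon=g^{-2}$ show that the inner sum in (6) is at least $(c_0\delta_1-2/g^2)M$, except with probability $me^{-cgN}$.

For large $T$ we can take a union bound over all $2^{2N}$ words, all pairs of agents and all $g$ rounds, with total probability $O(T^{-10})$. Compare (6) with the threshold $\beta M/g$. A word that nobody sends is rejected. A word sent by $i$ is accepted by $j$ whenever $(i,j)$ is a frequent link.

Thus only true records enter the lists, and the lists fit in $N$ bits. By Lemma 1(c), each record reaches a new agent in every round until all have it, and $g\ge n$. Finally, two identifiers coincide with probability $O(T^{-23})$. ∎

Let $E_T$ denote the event of Lemma 4. We analyze the tracking first with a fully random pattern.

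**Lemma 5** (Tracking with a random pattern). *Suppose the agents know $n$, have distinct ranks $1,\ldots,n$, and share a pattern whose entries are independent, with $\mathbb P[k(t)=k]=\pi_k$ and fair signs. For large $T$, any starting position and any measurements, the exchange of a given layer-$k$ block fails with probability at most $C\exp(-2^{k/2})$.*

*Proof.* By adjusting $C$ we may assume that $k$ is large. Fix a stage and an inactive agent $j$. Given the past before the pattern entry at a tracking instant $t$ is drawn,
$$\mathbb E\big[1_{\{k(t)=k\}}s(t)a_j(t)\big]=\beta\pi_k\,1_{\{p(t)\text{ active}\}}\,P_t(p(t),j).$$
The sum in (3) differs from the sum of these means by less than $\tau_k$, except with probability
$$2\exp\big(-\tau_k^2/(4R_k)\big)\le2\exp(-c2^k/k^7).$$

If nobody is active, the means vanish and nobody becomes active. Suppose instead that some, but not all, agents are active. By Lemma 1(c), some frequent link of the stage's tracking instants leads from an active $i$ to an inactive $j$. Apply Lemma 1(b) to all frequent links. Except with probability $Ce^{-cR_k}$, the means for this $j$ add up to at least $c\beta\pi_kR_k\ge2\tau_k$, so $j$ becomes active.

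Hence $n$ stages deliver the bit. A union bound over the agents and the $q_k$ stages completes the proof. ∎

The next step is the argument of Ahlswede [9] and Newman [12].

**Lemma 6** (A short seed suffices). *For large $T$ there is a table of $T^{23}$ patterns, independent of the network, with the following property. The probability that $E_{T/2}$ holds and the exchange of a given layer-$k$ block of epoch $T$ fails is at most $C(\exp(-2^{k/2})+T^{-10})$.*

*Proof.* An *instance* specifies:

- a number $n\le g$ of agents, their ranks, and $p(T)$;
- the maps $\varphi_t$ of the epoch;
- all bit strings that the agents derive from their measurements and matrices during the epoch;
- one block.

Since $g\le\Lambda$, there are at most $e^{T^2}$ instances for large $T$. An instance and a pattern determine the probability, over the fresh identifiers and tosses, that the exchange of the block fails.

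Draw $T^{23}$ independent random patterns. For one instance, the average failure probability over the table exceeds its expectation by more than $T^{-10}$ with probability at most $e^{-2T^3}$. So some table avoids this for all instances. Fix that table.

Condition on the measurements. The sum of the true identifiers of epoch $T/2$ is uniform, and is independent of the maps and private randomness of epoch $T$. For fixed ranks and starting position, averaging over the maps and applying Lemma 5 gives the claimed bound. The actual ranks and starting position may depend on the seed. A union bound over their $n!\,n$ possible values accounts for this. ∎

**Theorem 1** (An empty token is asymptotically optimal). *Let $\eta$ satisfy (2). Under Assumptions 1 and 2, the rule of Section III gives, for every agent $j$ and uniformly for $\theta$ in bounded sets,*
$$\Delta_j(t)=O\!\left(\frac1{t^2\eta(t)^2}\right).$$
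*In particular, every agent satisfies (1).*

*Proof.* For large $T$, the bounded fourth moments give $\mathbb E\|\tilde x_i(T/2)-B_i\theta\|^4=O(T^{-2})$. Hence a sum $Y$ of $\xi_i(s)-\tilde x_i(T/2)$ over $\ell\le T$ instants satisfies $\mathbb E\|Y\|^4=O(\ell^2)$.

On $E_{T/2}$, the mean-square error of a decoded layer-$k$ block sum has three sources.

- Rounding contributes $O(4^{-k}U)$.
- Clipping contributes at most $\mathbb E\|Y\|^4/(64^kU)=O(16^{-k}U)$.
- A failed exchange contributes $O\big(64^kU(\exp(-2^{k/2})+T^{-10})\big)$ by Lemma 6. This is $O(4^{-k}U)$, since $2^k\le T$.

The root-mean-square error of the block is thus $O(2^{-k}\sqrt U)$. The quantity $D_T(t)$ uses at most two blocks per layer and omits a sum over fewer than $2U$ instants. Minkowski's inequality gives
$$\mathbb E\big[1_{E_{T/2}}\|D_T(t)-(S(t)-S(T))\|^2\big]=O(U).$$
The same bound holds for $D_{T/2}(T)$ on $E_{T/4}$. The first term of (4) differs from $S(T/2)$ by $O(T^{-2})$ in mean square, again by the fourth-moment bound. So $\hat S(t)-S(t)$ has mean square $O(U)$ on $E_{T/4}\cap E_{T/2}$.

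On this event $\hat\Sigma=\Sigma_c+O(T^{-2})$. The final projection is 1-Lipschitz, and it moves $\hat\theta_c(t)$ by at most $\mathbb E\|\hat\theta_c(t)\|^4/T^2=O(T^{-2})$ in mean square. The event therefore contributes $O(U/t^2)$ to $\Delta_j(t)$.

Its complement has probability $O(T^{-10})$, and the output has norm at most $T$. By Cauchy–Schwarz the complement contributes $O(T^{-5})$. Finally, $U=O(\eta(t)^{-2})$ by (2), and $t\Delta_j(t)\to0$. ∎

The lower bound uses an entropy argument of the kind familiar from control under rate constraints [14].

**Theorem 2** (Lower bound). *Let Assumptions 1 and 2 hold with Gaussian noise, and let $\eta\le1/4$ be non-increasing. Fix $j$, and suppose $d=\sum_{i\ne j}\operatorname{rank}H_i\ge1$. Let $\mu$ be the geometric mean of the $d$ nonzero eigenvalues of the matrices $\Sigma_c^{-1}B_i$, $i\ne j$. Every rule satisfies, for every $\theta$ and $t\ge2$,*
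$$\Delta_j(t)\ge\frac{d\mu}{44\,t^2}\min\Big\{4t,\ \frac d{\eta(\lceil t/2\rceil)^2}\Big\}.$$
*This remains true if the agents have identifiers, share randomness, know the maps $\varphi_t$, and observe the token's trajectory.*

*Proof.* Put $\bar\eta=\eta(\lceil t/2\rceil)$ and $r=\lfloor\min\{t/2,\,d/(8\bar\eta^2)\}\rfloor\ge1$. Generate each toss from an independent uniform variable.

Let $\mathcal G$ contain the maps, any shared randomness, all noise and randomness of agent $j$, and all noise and randomness of the other agents up to time $t-r$. Let $W$ be the sequence of the holders' tosses at times $t-r+1,\ldots,t-1$. Then $\hat\theta_j(t)$ is determined by $(\mathcal G,W)$.

Up to a $\mathcal G$-measurable term,
$$\Sigma_c^{1/2}\hat\theta_c(t)=\frac{\sqrt r}t\sum_{i\ne j}G_i\zeta_i .$$
Here $\zeta_i$ is a standard Gaussian vector of dimension $\operatorname{rank}H_i$, formed from the last $r$ noise vectors of agent $i$, and $G_iG_i^\top=\Sigma_c^{-1/2}B_i\Sigma_c^{-1/2}$.

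Given $\mathcal G$, the event that $W$ takes a specified value is an intersection of events, each involving the variables of one agent. So the $\zeta_i$ remain independent given $(\mathcal G,W)$. Stack them into $\zeta$. Then $\Gamma=\mathbb E\operatorname{Cov}(\zeta\mid\mathcal G,W)$ is block diagonal, with blocks $\Gamma_i$. The inequality of arithmetic and geometric means gives
$$\Delta_j(t)\ge\frac r{t^2}\sum_{i\ne j}\operatorname{tr}(G_i^\top G_i\Gamma_i)\ge\frac{r\,d\mu}{t^2}(\det\Gamma)^{1/d}.$$

A toss of agent $j$ is determined by $\mathcal G$ and the earlier entries of $W$. Any other toss has conditional probability within $\bar\eta$ of $1/2$, even given $\zeta$. Its conditional entropy is then at least $\ln2-4\bar\eta^2$ nats. The chain rule yields $I(\zeta;W\mid\mathcal G)\le4r\bar\eta^2\le d/2$.

Since Gaussian laws maximize entropy for a given covariance, $\det\Gamma\ge e^{-2I(\zeta;W\mid\mathcal G)}\ge e^{-d}$. The claim follows from $r\ge\frac1{16}\min\{4t,d/\bar\eta^2\}$ and $16e<44$. ∎

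**Corollary 1** (The threshold). *In the setting of Theorem 2, let $\eta(t)=t^{-a}/4$ with $a\ge0$. Some rule satisfies (1) at agent $j$, uniformly on a ball of parameters, if and only if $a<1/2$. For $0<a<1/2$, the best attainable gap has order exactly $t^{2a-2}$.*

*Proof.* Theorems 1 and 2 settle $0<a<1/2$, and the same rules are admissible for $a=0$.

Let $a\ge1/2$. Draw $\theta$ from a smooth density $\nu$ supported in the ball and with finite Fisher information. Let $\bar\Delta$ be the averaged gap, which we may assume finite. Put $F=\hat\theta_j-\hat\theta_c$. Integration by parts in $\theta$, as in the van Trees inequality [15], gives
$$\mathbb E\big[F^\top\big(t\Sigma_c(\hat\theta_c-\theta)+\nabla\ln\nu(\theta)\big)\big]=0 .$$
Hence
$$\mathbb E\|\hat\theta_j(t)-\theta\|_{\Sigma_c}^2=\frac Lt+\bar\Delta+O\big(\sqrt{\bar\Delta}/t\big). \tag{7}$$
Theorem 2 gives $\bar\Delta\ge c/t$, which contradicts uniform convergence in (1). ∎

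Under (2) and the assumptions of Theorem 2, equation (7) also shows that the optimal excess mean-square error, averaged over $\nu$, has order $t^{-2}\eta(t)^{-2}$.

## V. Other assumptions on the rule

Our rule reacts to the token's visits in order to build certificates. Some such reaction is necessary. Call a rule *open-loop* if each agent's nudges depend only on its measurements and private random bits, and not on visits or tosses.

**Proposition 1** (Open-loop rules fail). *For any $\eta\le1/4$, no open-loop rule is consistent in probability at every agent, for all models and networks satisfying Assumptions 1 and 2.*

*Proof.* Take two agents with $H_1=I$, $H_2=0$ and standard Gaussian noise, and fix $\theta\ne\theta'$. Let $u$ be the nudge sequence of agent 1 under $\theta$. Let $u'$ be an independent sequence with the law of its nudges under $\theta'$.

Each realization of $u'$ defines a network by $P_t(1,2)=1/2+u'(t)$ and $P_t(2,1)=1$. It satisfies Assumption 2 with $b=1$ and $\delta=1/4$. Consistency on each of these networks, with dominated convergence, gives $\hat\theta_2(t)\to\theta$ in probability in the mixture over $u'$.

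The token passes from 1 to 2 with probability $(1/2+u(t))(1/2+u'(t))$, which is symmetric in $u$ and $u'$. Exchanging $\theta$ and $\theta'$ therefore leaves the law of agent 2's observations unchanged. So also $\hat\theta_2(t)\to\theta'$, a contradiction. ∎

This example uses independent links with time-varying probabilities. We do not claim the proposition for either of the two narrower scenarios of [1] alone.

## VI. Future work

A logarithm separates the two sides of the threshold. Bounded $t\eta(t)^2$ is too little, while $t\eta(t)^2/\log t\to\infty$ is enough. We also do not know whether a constant $\eta$ permits a gap of exactly $O(t^{-2})$ without knowledge of the network.

The rule is an existence proof. It decodes by exhaustive search, its tables come from random constructions, and its transient can be extremely long. Finding an efficient rule with good dependence on $n$ and $b$ remains open.

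## Appendix: Proof of Lemma 3

Choose all instants and signs independently and uniformly.

Two words share a slot in a given frame with probability $g^{-2}$. By Hoeffding's inequality, (a) fails with probability at most $2^{4N}e^{-2M/g^4}$, which tends to zero.

For (b), round $\alpha$ to multiples of $1/T$. Since $M\le T$, this changes each left side by at most 2, and $\beta M/g^2\ge4$. It is therefore enough to treat at most $(T+1)^T$ functions, with the bounds halved.

For a fixed function, each word violates the halved bounds with probability at most
$$4e^{-\beta^2M/(8g^4)}=4e^{-gN/8}\le2^{-2N}T^{-2},$$
independently of the other words. The probability that at least $T$ words do so is at most $(2^{2N}\cdot2^{-2N}T^{-2})^T=T^{-2T}$. The union bound over the functions tends to zero, so a code with both properties exists. ∎

## References

[1] L. Balthazar, J. Xavier and B. Sinopoli, "Distributed estimation via a roaming token," arXiv preprint, July 2018.

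[2] S. Kar and J. M. F. Moura, "Convergence rate analysis of distributed gossip (linear parameter) estimation: Fundamental limits and tradeoffs," *IEEE J. Sel. Topics Signal Process.*, 2011.

[3] T. Blanc, G. A. Di Luna and G. Viglietta, "Computing in anonymous dynamic networks with one-bit communications," arXiv:2607.08358, 2026.

[4] A. Cornejo and F. Kuhn, "Deploying wireless networks with beeps," *Proc. DISC*, 2010.

[5] K. Censor-Hillel, S. Cohen, R. Gelles and G. Sela, "Distributed computations in fully-defective networks," *Proc. PODC*, 2022.

[6] V. Anantharam and S. Verdú, "Bits through queues," *IEEE Trans. Inf. Theory*, 1996.

[7] B. A. Bash, D. Goeckel and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, 2013.

[8] I. Csiszár and P. Narayan, "The capacity of the arbitrarily varying channel revisited: Positivity, constraints," *IEEE Trans. Inf. Theory*, 1988.

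[9] R. Ahlswede, "Elimination of correlation in random codes for arbitrarily varying channels," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1978.

[10] M. Langberg, "Private codes or succinct random codes that are (almost) perfect," *Proc. FOCS*, 2004.

[11] R. Ahlswede and N. Cai, "Correlated sources help transmission over an arbitrarily varying channel," *IEEE Trans. Inf. Theory*, 1997.

[12] I. Newman, "Private vs. common random bits in communication complexity," *Inf. Process. Lett.*, 1991.

[13] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems," *IEEE Trans. Inf. Theory*, 2006.

[14] S. Tatikonda, A. Sahai and S. Mitter, "Stochastic linear control over a communication channel," *IEEE Trans. Autom. Control*, 2004.

[15] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.
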